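# Steering time in replicator control: a dichotomy and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics become a control system when fitness is modulated in time. Raju and Krishnaprasad proved that a constant fitness $a$ with distinct entries and a linear fitness $Bx$ with $B$ nonsingular give controllability in the interior of the simplex. We study the worst-case time needed, with bounded controls of either sign, to pass between states whose $n$ frequencies are all at least $\varepsilon$. For every controllable system with distinct $a_i$, this time has exact order either $\log(1/\varepsilon)$ or $1/\varepsilon$, and a convexity test on the payoffs decides which. For each $n\ge5$ we give a system satisfying their hypotheses in which the Fisher–Rao–Shahshahani path length and the number of switches must also be of order $1/\varepsilon$. Distinctness is essential. For odd $n\ge 9$ we construct a controllable system, with $a\in\{0,1\}^n$ and $B$ nonsingular, that needs time at least of order $\varepsilon^{-\kappa}$ with $\kappa=2^{(n-7)/2}-1$. For every controllable system with one constant and one linear fitness, an exponent $2^{O(n^3)}$ suffices.

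## 1 Introduction

The replicator equations of Taylor and Jonker [1] describe how the frequencies of $n$ competing types respond to differences in fitness. They are the standard dynamics of evolutionary game theory [2, 3]. When an outside agent can strengthen, weaken or reverse the contributions to fitness, they become a control system on the probability simplex.

Raju and Krishnaprasad [4] developed the Lie algebraic theory of such systems. Their controllability theorem concerns a constant fitness $a$ and a linear fitness $Bx$, each multiplied by a scalar control. If the entries of $a$ are distinct and $B$ is nonsingular, then every interior state can be steered to every other, and brackets of length at most $n$ span the tangent spaces. They close by proposing optimal control problems, among them minimum time and shortest paths in the Fisher–Rao–Shahshahani (FRS) metric.

This paper asks how far their theorem can be made quantitative. Let $D(\varepsilon)$ be the worst-case steering time between states with all frequencies at least $\varepsilon$. Growth rates are bounded, so $D(\varepsilon)$ is at least of order $\log(1/\varepsilon)$. Separate control of the fitness of every type would attain this order. The question is what is lost with only two controls.

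In section 2 we show that a controllable system with distinct $a_i$ always has $D(\varepsilon)=O(1/\varepsilon)$. In section 3 we introduce *screening sets*. A set $S$ of types is screening if each remaining type has the same constant fitness, and the same payoffs against $S$, as some mixed strategy on $S$.

In section 4 we prove the main result, again for controllable systems with distinct $a_i$. If there is a proper screening set, then $D(\varepsilon)$ has order $1/\varepsilon$. If there is none, it has order $\log(1/\varepsilon)$, and this order is attained with a bounded number of switches and bounded FRS length. No intermediate rate occurs. The fast case is generic, but the slow case occurs under the hypotheses of [4], already for the Hawk–Dove–Bourgeois game. For $n\ge5$, path length and number of switches can be of order $1/\varepsilon$ as well.

In section 5 we allow repeated entries in $a$ while keeping $B$ nonsingular. We construct controllable systems in which both the bracket length and the exponent of $1/\varepsilon$ grow exponentially with $n$. We also bound the exponent from above by $2^{O(n^3)}$.

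**Historical Remark:** De Leenheer and Aeyels [5] studied accessibility of controlled Lotka–Volterra systems. Zhang, Du and Dong [6] recently gave criteria for one player to steer replicator and related learners. Like [4], these works concern the existence of a steering control. Speed limits for population dynamics [7] bound rates of change by the Fisher information, and do not account for the restriction to two control directions. We know of no earlier determination of $D(\varepsilon)$ for the system of [4].

Several of our tools have antecedents. The Vandermonde argument in section 2 is a uniform version of the one in [4]. Quotients of products of frequencies are the classical tool for dominated strategies [8, 3]. Piecewise linear limits of uncontrolled replicator flows are studied in [9], and our analysis of the controlled limit follows the pattern of Sussmann's orbit theorem [10]. Chains of repeated powers are the standard source of exponentially long brackets for general polynomial systems; see [11, 12]. The work in section 5 is to realize such a chain with a nonsingular game, in a way that is controllable everywhere and still slow.

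## 2 Replicator control systems and steering time

Let $\Delta^{n-1}$ be the probability simplex, $n\ge2$. Write $\mathbf e=(1,\dots,1)^T$ and $x^*=\mathbf e/n$. A fitness map $f$ defines the replicator vector field $\hat f$ with components $x_i(f^i-\bar f)$, where $\bar f=\sum_i x_if^i$. Given $a\in\mathbb R^n$ and an $n\times n$ matrix $B$ with columns $b_1,\dots,b_n$, we consider

$$\dot x=u_1\hat a+u_2\widehat{Bx},\qquad |u_1|+|u_2|\le1, \tag{1}$$

with measurable controls, in the interior of the simplex.

**Definition 2.1.** Let $T(x,x')$ be the infimum of the times in which (1) steers $x$ to $x'$. For $0<\varepsilon\le 1/(2n)$ put

$$\Delta_\varepsilon=\{x\in\Delta^{n-1}:\min_i x_i\ge\varepsilon\},\qquad D(\varepsilon)=\sup_{x,x'\in\Delta_\varepsilon}T(x,x').$$

An *episode* is a time interval on which $u$ is constant and equal to $(\pm1,0)$ or $(0,\pm1)$. A *switching control* is a finite sequence of episodes. The system is *controllable* if switching controls join any two interior states.

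Trajectories can be reversed, so $T$ is symmetric. Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and $B$ and may change from line to line. We write $\asymp$ for equality up to such constants as $\varepsilon\to0$.

**Remark 2.1.** Put $p(y)_i=e^{y_i}/\sum_ke^{y_k}$ for $y\in\mathbb R^n$. The interior trajectories of (1) are the curves $x=p(y)$ with

$$\dot y=u_1a+u_2Bp(y). \tag{2}$$

Adding a multiple of $\mathbf e$ to $y$ does not change $x$. Since $\log(x_1/x_2)$ changes at a bounded rate,

$$D(\varepsilon)\ge c\log(1/\varepsilon). \tag{3}$$

**Remark 2.2.** With $f=u_1a+u_2Bx$, the FRS speed is given by

$$\|\dot x\|^2_{FRS}=\sum_i\frac{\dot x_i^2}{x_i}=\sum_ix_i(f^i-\bar f)^2=\sum_{i<k}x_ix_k(f^i-f^k)^2. \tag{4}$$

It is bounded, and its time integral is the FRS length. We also use

$$x_ix_k\le \frac{\min(x_i,x_k)}{\max(x_i,x_k)}=e^{-|y_i-y_k|}. \tag{5}$$

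The first step is to show that the direction $b_j$ is available at a speed proportional to $x_j$, uniformly up to the boundary.

**Proposition 2.1.** *Suppose the $a_i$ are distinct. There are $\rho,C>0$ such that, for all $y\in\mathbb R^n$ and $(\alpha,w)\in[-\rho,\rho]^{1+n}$, the state $x=p(y)$ can be steered to*

$$p\Big(y+\alpha a+\sum_jw_jx_jb_j\Big)$$

*in time at most $C$, using at most $2n$ episodes.*

*Proof.* Treat $x$ as a fixed parameter in the closed simplex. Consider the following system, started at $(\alpha,w)=0$:

$$\dot\alpha=u_1,\qquad \dot w_j=u_2\frac{e^{\phi_j}}{\sum_lx_le^{\phi_l}},\qquad\text{where }\ \phi=\alpha a+\sum_jw_jx_jb_j .$$

If $x=p(y)$, then $y+\phi$ solves (2).

For $k=0,\dots,n-1$ in turn, use $u_1$ to bring $\alpha$ to $k$, and then apply $u_2=\operatorname{sign}t_k$ for time $|t_k|$. For small $t=(t_0,\dots,t_{n-1})$, the resulting value $w=F(x,t)$ is smooth in $(x,t)$. We have $F(x,0)=0$ and

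$$\frac{\partial F_j}{\partial t_k}(x,0)=\frac{e^{ka_j}}{\sum_lx_le^{ka_l}}.$$

This is a Vandermonde matrix with distinct nodes $e^{a_j}$, multiplied by a positive diagonal matrix. It is therefore invertible for every $x$ in the closed simplex. By the inverse function theorem and compactness, $F(x,\cdot)$ maps a fixed small cube onto a set containing $[-\rho,\rho]^n$, with $\rho$ independent of $x$. A final episode gives $\alpha$ its required value. ∎

**Theorem 2.1.** *Suppose the $a_i$ are distinct. Then (1) is controllable if and only if*

$$\operatorname{span}\{\mathbf e,a,b_1,\dots,b_n\}=\mathbb R^n. \tag{6}$$

*In that case, any two states of $\Delta_\varepsilon$ are joined by a switching control whose duration, number of episodes and FRS length are all at most $C/\varepsilon$.*

*Proof.* If $v\ne0$ is orthogonal to the span in (6), then $v\cdot\log x$ is a nonconstant conserved quantity. So (6) is necessary.

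Assume (6). It suffices to join $x^*$ to a given $x\in\Delta_\varepsilon$. Put $y=\log x$ and $N=\lceil\log(1/\varepsilon)\rceil$, so that $y\in[-N,0]^n$. Modulo $\mathbf e$ we can write $y/N=\alpha a+Bq$ with $|\alpha|,|q_j|\le C$.

For $1\le k\le N$, all frequencies along the segment from $(k-1)y/N$ to $ky/N$ are at least $e^{-k}/n$. Divide this segment into $\lceil Cne^k/\rho\rceil$ equal steps. Proposition 2.1 performs each step. The total number of steps is at most $C\sum_{k\le N}e^k\le C/\varepsilon$. ∎

## 3 Screening sets and a piecewise linear model

Throughout this section the $a_i$ are distinct. For a set $S$ of types, put

$$Q_j^S=\big(a_j,(B_{jk})_{k\in S}\big),\qquad V_S=\operatorname{span}\big(\{\mathbf e,a\}\cup\{b_k:k\in S\}\big).$$

**Definition 3.1.** A nonempty set $S\subset\{1,\dots,n\}$ is *screening* if for every $j\notin S$ there is a probability vector $\theta^j$ on $S$ with

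$$Q^S_j=\sum_{i\in S}\theta^j_iQ^S_i. \tag{7}$$

It is *proper* if $S\ne\{1,\dots,n\}$.

In a population made up of types in $S$, neither control distinguishes a rare type $j$ from the mixed strategy $\theta^j$.

**Remark 3.1.** Let $\Phi(S)$ be the set of $j$ for which $Q_j^S$ is not in the convex hull of the other $n-1$ points $Q_i^S$. These points are distinct, so $S$ is screening exactly when $\Phi(S)\subset S$. The map $\Phi$ preserves inclusion. Hence the sets $\Phi(\emptyset),\Phi^2(\emptyset),\dots$ increase to the smallest screening set. Thus $O(n^2)$ linear feasibility problems decide whether a proper screening set exists.

When one coordinate $y_j$ far exceeds the others, $Bp(y)$ is close to $b_j$. This suggests the following model of (2) on large scales.

**Definition 3.2.** Let $U_j=\{y\in\mathbb R^n:y_j>y_i\text{ for all }i\ne j\}$. A *move* is a segment from $z$ to $z+tv$, with $t\in\mathbb R$, of one of the following kinds:

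- an $\mathbf e$-move ($v=\mathbf e$) or an $a$-move ($v=a$), allowed anywhere;
- a $b_j$-move ($v=b_j$), which must lie in $U_j$.

A *chain* is a finite concatenation of moves. It has *size at most $N$* if it has at most $N$ moves, each with $|t|\le N$, and along every $b_j$-move the $j$th coordinate exceeds all others by at least $1/N$.

Every chain has finite size, and being joined by a chain is an equivalence relation. Let $S(y)$ be the set of $j$ such that the class of $y$ meets $U_j$. The class of $y$ is contained in $y+V_{S(y)}$.

**Proposition 3.1.** *For each $y$ there are a neighborhood $\Omega$ of $y$ and a number $N$ such that:*

*(i) $S(y')\supset S(y)$ for all $y'\in\Omega$;*

*(ii) every point of $\Omega\cap(y+V_{S(y)})$ is joined to $y$ by a chain of size at most $N$.*

*Proof.* For each $j\in S(y)$ fix a chain $\Gamma_j$ from $y$ to a point of $U_j$. The sets $U_i$ are open. Hence all sufficiently small translates of $\Gamma_j$ are chains of uniformly bounded size that end in $U_j$. This proves (i).

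For $y'$ near $y$ and $t$ small, follow $\Gamma_j+(y'-y)$, move by $tb_j$, and return along $\Gamma_j+(y'-y)+tb_j$. This joins $y'$ to $y'+tb_j$ by a chain of uniformly bounded size. A small vector in $V_{S(y)}$ is a combination, with small coefficients, of $\mathbf e$, $a$ and these $b_j$. Concatenation gives (ii). ∎

**Proposition 3.2.** *Suppose (6) holds and there is no proper screening set. Then there is an $N$ such that every point of $[-1,1]^n$ is joined to $0$ by a chain of size at most $N$.*

*Proof.* Choose $y\in\mathbb R^n$ for which $S=S(y)$ has the fewest elements. Let $R$ be the class of $y$, and put $A=y+V_S$. By Proposition 3.1(ii), $R$ is open in $A$.

The class $R$ is also closed in $A$. If $z\in A$ is a limit of points of $R$, then part (i) at $z$ gives $S(z)\subset S$. Minimality gives $S(z)=S$, and part (ii) at $z$ then joins $z$ to $R$. Hence $R=A$.

Since $a\in V_S$ has distinct entries, the points with distinct entries are dense in $A$. Each of them lies in some $U_j$, and $j\in S$ because $A=R$. Thus $S$ is nonempty and, by continuity, $\max_iz_i=\max_{i\in S}z_i$ for all $z\in A$. Taking $z=y+tv$ and letting $t\to\infty$, we obtain

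$$v_j\le\max_{i\in S}v_i\qquad\text{for all }v\in V_S\text{ and all }j. \tag{8}$$

Suppose some $Q^S_j$ lay outside the convex hull of $\{Q_i^S:i\in S\}$. A separating linear functional $(\alpha,q)$ would give a vector $v=\alpha a+\sum_{k\in S}q_kb_k$ violating (8). So $S$ is screening, and therefore $S=\{1,\dots,n\}$.

By minimality and (6), $V_{S(z)}=\mathbb R^n$ for every $z$, and $R=\mathbb R^n$. Cover $[-1,1]^n$ by finitely many neighborhoods from Proposition 3.1, and fix a chain from each of their centers to $0$. This gives a uniform $N$. ∎

## 4 The dichotomy for steering time

**Theorem 4.1.** *Suppose the $a_i$ are distinct and (1) is controllable.*

*(i) If there is no proper screening set, then $D(\varepsilon)\asymp\log(1/\varepsilon)$. Moreover, any two states of $\Delta_\varepsilon$ are joined by a switching control of duration at most $C\log(1/\varepsilon)$, with at most $C$ episodes and FRS length at most $C$.*

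*(ii) If there is a proper screening set, then $D(\varepsilon)\asymp1/\varepsilon$.*

*Proof.* (i) The lower bound is (3). For the upper bounds it suffices to steer a given $x\in\Delta_\varepsilon$ to $x^*$. Take $N$ from Proposition 3.2. Put $L=\max\{L_0,\log(1/\varepsilon)\}$, where the constant $L_0$ is chosen below.

There is a chain of size at most $N$ from $L^{-1}\log x$ to $0$. Multiply it by $L$. Along each $b_j$-move of the enlarged chain, the $j$th coordinate exceeds all others by at least $L/N$.

We follow the enlarged chain with a solution $y$ of (2) starting at $\log x$:

- For an $a$-move by $ta$, apply $u_1=\operatorname{sign}t$ for time $|t|$.
- For a $b_j$-move by $tb_j$, apply $u_2=\operatorname{sign}t$ for time $|t|$.
- For an $\mathbf e$-move, add the same multiple of $\mathbf e$ to $y$. This does not change the state.

This uses at most $N$ episodes and time at most $N^2L$.

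The difference between $y$ and the corresponding point of the chain changes only during $b_j$-moves. As long as this difference is at most $1$ in the maximum norm, during such a move we have

$$1-p(y)_j\le ne^{2-L/N},\qquad |Bp(y)-b_j|_\infty\le Ce^{-L/N}. \tag{9}$$

The accumulated difference is then at most $CN^2Le^{-L/N}$. Choose $L_0$ so that this is less than $1$ for all $L\ge L_0$. Then (9) holds throughout, and the final value of $y$ lies in $[-1,1]^n$. From there, Theorem 2.1 reaches $x^*$ with bounded duration, number of episodes and length.

It remains to bound the length of the first $N$ episodes. By (4) and (9), the $b_j$-moves contribute at most $CLe^{-L/(2N)}\le C$. During an $a$-move, (4) and (5) bound the speed by

$$\sum_{i<k}|a_i-a_k|\,e^{-|y_i-y_k|/2}.$$

Here $y_i-y_k$ is monotone with speed $|a_i-a_k|$, so each term has integral at most $4$. This proves (i).

(ii) The upper bound is Theorem 2.1. Let $S$ be a proper screening set, and put

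$$\rho_j=x_j\prod_{i\in S}x_i^{-\theta^j_i}\quad(j\notin S),\qquad \rho=\sum_{j\notin S}\rho_j .$$

Then $\rho_j\ge x_j$. By (7), the contributions of $a$ and of the columns in $S$ cancel in the derivative of $\log\rho_j$, leaving

$$\frac{d}{dt}\log\rho_j=u_2\sum_{k\notin S}\Big(B_{jk}-\sum_{i\in S}\theta_i^jB_{ik}\Big)x_k.$$

Hence $|\dot\rho|\le C\rho^2$, so $1/\rho$ changes at a bounded rate.

At $x^*$ we have $\rho\ge1$. Consider the state with frequency $\varepsilon$ for each type outside $S$ and equal frequencies on $S$. There $\rho\le n^2\varepsilon$. A transfer between these two states takes time at least $c\,(1/(n^2\varepsilon)-1)$. ∎

**Corollary 4.1.** *Suppose the $a_i$ are distinct, $B$ is nonsingular, and $B^{-1}\mathbf e$ and $B^{-1}a$ have no common zero coordinate. Then case (i) holds. In particular, it holds for generic $(a,B)$.*

*Proof.* Let $S$ be screening. By (7), the space $V_S$ is annihilated by the $n-|S|$ independent functionals $v\mapsto v_j-\sum_i\theta^j_iv_i$. It also contains $|S|$ independent columns of $B$, so these span it. Hence $B^{-1}\mathbf e$ and $B^{-1}a$ both vanish outside $S$, and $S$ is not proper. ∎

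### 4.1 Hawk–Dove–Bourgeois

In Maynard Smith's game [2], a Bourgeois plays Hawk when it owns the resource and Dove when it intrudes. With resource value $2$ and injury cost $4$, the payoff matrix is

$$B=\begin{bmatrix}-1&2&1/2\\0&1&1/2\\-1/2&3/2&1\end{bmatrix},\qquad\det B=-\tfrac12 .$$

Take $a=(1,0,t)^T$ with $t\ne0,1$, so that the hypotheses of [4] hold.

The value $t=1/2$ describes a reward or penalty proportional to how often a type fights. In this case $\{\text{Hawk},\text{Dove}\}$ is screening with $\theta=(1/2,1/2)$, and $D(\varepsilon)\asymp1/\varepsilon$.

For every other $t$, (7) fails for each of the three pairs of types. A single type is never screening, so $D(\varepsilon)\asymp\log(1/\varepsilon)$.

### 4.2 Path length and number of switches

The simplex has finite FRS diameter. In case (i) of Theorem 4.1, the diameter stays finite when only trajectories of (1) are allowed. The hypotheses of [4] do not ensure this, and all three bounds in Theorem 2.1 can be sharp at once.

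**Theorem 4.2.** *For every $n\ge5$ there are a vector $a$ with distinct entries, a nonsingular matrix $B$, and states $x^\varepsilon\in\Delta_\varepsilon$ with the following properties for all small $\varepsilon$. Every trajectory from $x^\varepsilon$ to $x^*$ has duration and FRS length at least $c/\varepsilon$. Every switching control for this transfer has at least $c/\varepsilon$ episodes.*

*Proof.* Put $m=n-1$. Choose $0<a_1<\dots<a_m$ whose mean differs from all of them, and let $a_n$ be that mean. For a small $\eta>0$ define $B$ by

$$(Bx)_i=a_i^2\,\mathbf e^Tx+\eta x_i\quad(i\le m),\qquad (Bx)_n=\frac1m\sum_{i\le m}(Bx)_i+x_n .$$

Then $\det B=\eta^{m-1}(\eta+\sum_{i\le m}a_i^2)>0$. Let $g=(x_1\cdots x_m)^{1/m}$ and $F=g/x_n$. By (2),

$$\dot F=-u_2\,g. \tag{10}$$

Let $x^\varepsilon$ have $x_n=\varepsilon$ and equal remaining entries. Then $F(x^\varepsilon)\ge1/(n\varepsilon)$, while $F(x^*)=1$. Since $g\le1$, (10) gives the bound on duration.

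No three of the points $(a_i,a_i^2)$, $i\le m$, are collinear. So for small $\eta$, every triple $J\subset\{1,\dots,m\}$ and every state $x$, the vector $((Bx)_i)_{i\in J}$ is at distance at least $c$ from the span of $(1,1,1)$ and $(a_i)_{i\in J}$.

Let $J$ index the three largest of $x_1,\dots,x_m$, and let $\mu$ be the smallest of these three. By (4), $\|\dot x\|_{FRS}\ge c|u_2|\sqrt\mu$. Since $m\ge4$, we have $g\le\mu^{(m-2)/m}\le\sqrt\mu$. Thus $|\dot F|\le C\|\dot x\|_{FRS}$, which gives the bound on length.

Finally, $F$ is constant during episodes with $u_2=0$. For small $\eta$ we have $(Bx)_2-(Bx)_1\ge c$. So during any other episode, $y_2-y_1$ is monotone with speed at least $c$. By (5), $g\le e^{-|y_2-y_1|/m}$. Hence, by (10), one episode changes $F$ by at most $C$, however long it lasts. ∎

## 5 Constant fitness with repeated entries

System (1) can be controllable when some entries of $a$ coincide. We now show that neither the bound $n$ on bracket length nor the bound $C/\varepsilon$ on time survives.

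**Theorem 5.1.** *Let $K\ge1$ and $n=2K+7$. There are $a\in\{0,1\}^n$ and a nonsingular matrix $B$, with integer entries in $[-3,3]$, such that:*

*(i) system (1) is controllable;*

*(ii) the brackets of $\hat a$ and $\widehat{Bx}$ of length less than $2^{K+1}-1$ do not span the tangent space at $x^*$;*

*(iii) $D(\varepsilon)\ge c\,\varepsilon^{-(2^K-1)}$ for all small $\varepsilon$.*

The construction has three parts. A chain of rare types squares a small signal $K$ times. Two common types form a clock of bounded range, which keeps the input to the chain small. A predator–prey oscillator on three further types accumulates the output and feeds it back to the input. The feedback gives controllability. The oscillator conserves an energy, which prevents the feedback from growing exponentially.

*Proof.* Name the types

$$+,\ -;\qquad 0,1,\dots,K+1;\qquad 1',\dots,K';\qquad\alpha,\beta,\gamma.$$

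Let $a$ equal $1$ on $\alpha,\beta,\gamma$ and $0$ elsewhere. Introduce linear coordinates in $y$ by

$$\begin{aligned}
y_\pm&=y_0-\eta_0\pm\sigma, & y_k&=y_0+\xi_k, & y_{k'}&=y_0+\eta_k-\xi_k,\\
y_\gamma&=y_0+\lambda, & y_\beta&=y_\gamma+s, & y_\alpha&=y_\gamma+r+\xi_{K+1},
\end{aligned}\tag{11}$$

where $k\ge1$. Write $\zeta=(\xi_1,\dots,\xi_{K+1},\eta_0,\dots,\eta_K)$. Then $(\sigma,\zeta,r,s,\lambda)$ are global coordinates on the interior of the simplex, with origin $x^*$.

Define $B$ by requiring the equation $\dot y=Bx$ to read

$$\begin{aligned}
&\dot y_0=x_+,\qquad \dot y_\gamma=x_\gamma,\qquad\dot\sigma=x_++x_-,\\
&\dot r=x_\gamma-x_\beta,\qquad\dot s=x_\alpha-x_\gamma,\qquad\dot\xi_1=x_0+x_\alpha-x_\gamma,\\
&\dot\xi_{k+1}=x_k+x_{k'}-2x_0\quad(1\le k\le K),\\
&\dot\eta_k=x_0-x_{k+1}\quad(0\le k\le K).
\end{aligned}\tag{12}$$

The $n$ linear forms on the right vanish together only at $x=0$, so $B$ is nonsingular. Substituting (12) into (11) shows that its entries are integers in $[-3,3]$.

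Put $\omega=r+\xi_{K+1}$ and $P_0=1$. For $1\le k\le K$ put $P_k=e^{\xi_k}+e^{\eta_k-\xi_k}-2$. Define

$$\begin{aligned}
Z&=\sum_{k=0}^K\Big(P_k\,\partial_{\xi_{k+1}}+(1-e^{\xi_{k+1}})\,\partial_{\eta_k}\Big),\\
X&=2e^{-\eta_0}\cosh\sigma\;\partial_\sigma+Z,\\
Y&=(1-e^s)\,\partial_r+(e^\omega-1)(\partial_s+\partial_{\xi_1}).
\end{aligned}$$

Then

$$\hat a=\partial_\lambda,\qquad\widehat{Bx}=x_0(X+e^\lambda Y)+(x_\gamma-x_+)\,\partial_\lambda. \tag{13}$$

**(i) Controllability.** By the orbit theorem [10], the sets reachable by switching controls, called orbits, are connected immersed submanifolds that partition the state space. Call a smooth vector field on an open set *tangent* if at each point it is tangent to the orbit through that point. The control fields are tangent. Tangent fields are closed under sums, brackets and multiplication by smooth functions. Their flows preserve the orbits and their tangent spaces.

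By (13), $X+e^\lambda Y$ is tangent. So is its bracket $e^\lambda Y$ with $\partial_\lambda$. Hence $X$ and $Y$ are tangent.

Let $G=\{\omega\ne0,\ P_K\ne0\}$. Supplemental section (a) shows that $P_K$ does not vanish identically on any arc of a trajectory of $Z$. Since $X\omega=P_K$, every trajectory of $X$ meets $G$. It therefore suffices to show that all directions are tangent on $G$. Every orbit is then open, and by connectedness there is only one.

Put $h(t)=e^t-t-1$ and $H=h(\omega)+h(s)$. Then

$$YH=0,\qquad XH=(e^\omega-1)P_K.$$

Let $\Pi$ be the plane spanned by $\partial_r$ and $E_1=\partial_s+\partial_{\xi_1}$, and let $z\in G$. The $Y$-trajectory through $z$ lies in $z+\Pi$. In the coordinates $(\omega,s)$ on this plane, it runs around a closed level curve of $H$. So it contains a point $z'$ with the same value of $s$ and with a value $\omega'\ne\omega$. The points $z$ and $z'$ differ only in $r$, and hence $X(z')=X(z)$.

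Let $\Theta$ be the time map of $Y$ that takes $z'$ to $z$. It preserves $H$ and displaces every point by a vector in $\Pi$. Therefore

$$v=D\Theta(z')X(z')-X(z)$$

lies in $\Pi$, is tangent to the orbit at $z$, and satisfies

$$dH(v)=(XH)(z')-(XH)(z)=(e^{\omega'}-e^\omega)P_K\ne0 .$$

Since $Y(z)\neq0$ and $YH=0$, the vectors $v$ and $Y(z)$ span $\Pi$. So $\partial_r$ and $E_1$ are tangent on $G$.

Put $E_k=\partial_{\xi_k}$ for $k\ge2$. For $1\le k\le K$, the brackets $[E_k,X]$ and $[E_k,[E_k,X]]$ are

$$e^{\xi_k}(E_{k+1}-\partial_{\eta_{k-1}})\mp e^{\eta_k-\xi_k}E_{k+1}.$$

By induction, $E_2,\dots,E_{K+1}$ and $\partial_{\eta_0},\dots,\partial_{\eta_{K-1}}$ are tangent on $G$. The brackets $[E_{K+1},X]$ and $[\partial_{\eta_0},X]$ are nowhere vanishing multiples of $\partial_{\eta_K}$ and $\partial_\sigma$. Finally, $X$ itself supplies $\partial_{\xi_1}$, and then $E_1$ supplies $\partial_s$. This proves (i).

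**(ii) Bracket length.** Put $m_k=2^k-1$ and $N=m_{K+1}$. Assign weights to the coordinates as follows:

- weight $1$ to $\sigma$ and $\lambda$;
- weight $m_{k+1}$ to $\xi_{k+1}$ and $\eta_k$, for $0\le k\le K$;
- weight $N$ to $r$ and $s$.

The *order* of a function is the least weight of a monomial in its Taylor series at the origin. For $1\le k\le K$,

$$P_k=2(\cosh\xi_k-1)+e^{-\xi_k}(e^{\eta_k}-1) \tag{14}$$

has order $2m_k=m_{k+1}-1$. It follows that, in each field of (13), the component along a coordinate of weight $w$ has order at least $w-1$. So each field lowers the order of a function by at most one. A bracket of length $l<N$, applied to $\xi_{K+1}$, has order at least $N-l>0$ and vanishes at $x^*$.

**(iii) Steering time.** For small $\delta>0$, start at the state with $\eta_0=\log\delta$, $\lambda=-\log\delta$ and all other coordinates zero. By (11) its frequencies are proportional to $1$ or $\delta$, so it lies in $\Delta_{\delta/n}$. Fix any admissible control.

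Introduce the clock $\varphi=\arctan e^\sigma-\pi/4$. It starts at $0$ and always satisfies $|\varphi|<1$. By (13), $u_2x_0=e^{\eta_0}\dot\varphi$, and so

$$\dot\zeta=\dot\varphi\,e^{\eta_0}Z(\zeta)+\dot s\,\partial_{\xi_1}.$$

Rescale by

$$\xi_k=\delta^{m_k}\tilde\xi_k,\qquad\eta_k=\delta^{m_{k+1}}\tilde\eta_k\quad(k\ge1),\qquad\eta_0=\log\delta+\delta\tilde\eta_0 .$$

Let $Z_\delta$ denote the field $e^{\eta_0}Z$ in the new coordinates. Then

$$\dot{\tilde\zeta}=\dot\varphi\,Z_\delta(\tilde\zeta)+\delta^{-1}\dot s\,\partial_{\tilde\xi_1},\qquad\tilde\zeta(0)=0. \tag{15}$$

The coefficients of $Z$ do not involve $\eta_0$, and $e^{\eta_0}=\delta e^{\delta\tilde\eta_0}$. By (14), $Z_\delta$ extends analytically to $\delta=0$, with

$$Z_0=\partial_{\tilde\xi_1}+\sum_{k=1}^K\tilde\xi_k^{\,2}\,\partial_{\tilde\xi_{k+1}}.$$

This triangular field is complete. Hence, for small $\delta$, the flow $\Psi^\delta_\varphi(w)$ of $Z_\delta$ exists for $|\varphi|\le1$ and $|w|\le2$. On that set, the flow and the inverse of its derivative in $w$ are bounded uniformly in $\delta$.

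Variation of constants in (15) gives $\tilde\zeta=\Psi^\delta_\varphi(w)$, where

$$\dot w=\delta^{-1}\dot s\,\big(D\Psi^\delta_\varphi(w)\big)^{-1}\partial_{\tilde\xi_1},\qquad w(0)=0 .$$

Put $I(t)=\int_0^t|\dot s|$. There is thus a constant $c_0>0$ such that $|w|\le1$ and $|\tilde\zeta|\le C$ as long as $I\le c_0\delta$. During that time,

$$|\xi_{K+1}|\le C\delta^N,\qquad\eta_0\le\log\delta+C\delta<0. \tag{16}$$

In particular, the trajectory has not yet reached $x^*$.

To estimate $I$, consider the energy $J=h(r)+h(s)$, which starts at $0$. We have

$$\dot s=u_2x_\gamma\,(e^{r+\xi_{K+1}}-1),\qquad\dot J=u_2x_\gamma\,e^r(e^s-1)(e^{\xi_{K+1}}-1).$$

On $\{J\le1\}$ we have $|r|+|s|\le C\sqrt J$. So, as long as $I\le c_0\delta$ and $J\le1$, (16) gives $|\dot J|\le C\delta^N\sqrt J$. It follows in turn that

$$\sqrt J\le C\delta^Nt,\qquad|\dot s|\le C\delta^N(1+t),\qquad I\le C\delta^N(1+t)^2 .$$

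Before the trajectory reaches $x^*$, either $I$ must reach $c_0\delta$ or $J$ must reach $1$. Both require $1+t\ge c\,\delta^{-(N-1)/2}$. Since $(N-1)/2=2^K-1$, taking $\delta=n\varepsilon$ proves (iii). ∎

In the other direction, the steering time is always polynomial in $1/\varepsilon$, with an exponent at most exponential in a power of $n$.

**Theorem 5.2.** *There are numbers $\kappa_n=2^{O(n^3)}$ such that every controllable system (1) with $n$ types satisfies $D(\varepsilon)\le C\varepsilon^{-\kappa_n}$.*

The proof combines two published effective bounds with a standard commutator argument. It is given in supplemental section (b).

## 6 Conclusion

Under the hypotheses of Raju and Krishnaprasad, the best general bound on steering time is of order $1/\varepsilon$ for $n\ge 5$, and the same holds for FRS length and for the number of switches. Screening sets are the only obstruction to steering in logarithmic time. Without distinctness of the constant fitnesses, the exponent of $1/\varepsilon$ can be exponential in the number of types, even for a nonsingular game with small integer payoffs.

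Two questions remain open. We have not determined which systems with a proper screening set have finite sub-Riemannian FRS diameter. There is also a gap between the exponents in Theorems 5.1 and 5.2.

## A Supplemental Calculations

### (a) Trajectories of $Z$

The equations of $Z$ are

$$\dot\xi_{k+1}=P_k>-2,\qquad\dot\eta_k=1-e^{\xi_{k+1}}<1\qquad(0\le k\le K).$$

We first show that $Z$ is complete.

On a bounded interval of forward time, every $\xi_k$ is bounded below and every $\eta_k$ is bounded above. Hence $e^{\eta_k-\xi_k}$ is bounded for $1\le k\le K$. Starting from $\dot\xi_1=1$, induction on $k$ bounds every $\xi_k$. Every $\eta_k$ is then bounded too.

On a bounded interval of backward time, every $\xi_k$ is bounded above. Hence every $\dot\eta_k$, and so every $\eta_k$, is bounded. The same induction bounds every $\xi_k$. Thus solutions exist for all real times.

Now suppose that $P_K$ vanishes on an arc of a trajectory. By analyticity it vanishes on the whole trajectory. We claim that $P_k\equiv0$ implies $P_{k-1}\equiv0$ for $1\le k\le K$.

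If $P_k\equiv0$, then $\xi_{k+1}$ is constant, so $\eta_k$ is an affine function of time. The positive numbers $e^{\xi_k}$ and $e^{\eta_k-\xi_k}$ have sum $2$, so their product $e^{\eta_k}$ is at most $1$ at all times. An affine function on $\mathbb R$ that is bounded above is constant. Hence $e^{\xi_k}$ is a root of the fixed polynomial $z^2-2z+e^{\eta_k}$, and by continuity it is constant. This gives $P_{k-1}=\dot\xi_k\equiv0$.

Descending in $k$, we reach $P_0\equiv0$, which contradicts $P_0=1$.

### (b) Proof of Theorem 5.2

We use the following results.

1. For analytic vector fields, the tangent space to an orbit is spanned by the values of their iterated brackets [13, 10].
2. For polynomial vector fields of degree at most $3$ on $\mathbb R^d$, the span of all brackets at a point is already spanned by those of length at most $\ell$. Here $\ell=2^{O(d^2)}$ depends only on $d$ [14, Theorem 5].
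3. Let $f$ and $g$ be polynomials of degree at most $q$, with $q\ge2$, on a closed simplex in $\mathbb R^d$. Suppose $g$ vanishes wherever $f$ does on this simplex. Then $|g|^M$ is at most a constant multiple of $|f|$ there, for some $M\le(8q)^{2(d+7)}$ [15, Theorem 1].

Use affine coordinates on the simplex, so that $d=n-1$. The control fields have degree at most $3$. Let $X_I$ range over their brackets of length at most $\ell$. These have degree at most $2\ell+1$.

By results 1 and 2, the polynomial $f=\det\big(\sum_IX_IX_I^T\big)$ is positive in the interior. Its degree is $O(n\ell)$. Result 3 gives $f\ge c(x_1\cdots x_n)^M$, where $M=2^{O(n^3)}$ and we may take $M\ge1$. The $X_I$ are bounded on the simplex. So at each point of $\Delta_{\varepsilon/2}$, every vector $v$ can be written as

$$v=\sum_Ih_IX_I,\qquad|h|\le|v|/\nu,\qquad\nu=c\,\varepsilon^{nM}.$$

For $|h|\le1$, concatenating the usual commutators of flows gives a switching control of duration at most $C|h|^{1/\ell}$ that takes $x$ to

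$$x+\sum_Ih_IX_I(x)+O(|h|^{1+1/\ell}).$$

The error term is uniform, since the closed simplex is compact and invariant.

Put $\rho_0=c\,\nu^{\ell+1}$, with $c$ small. Let $x'\in\Delta_\varepsilon$ and $|x-x'|=\rho\le\rho_0$, so that $x\in\Delta_{\varepsilon/2}$. Apply the control above with $v=x'-x$. It takes time at most $C(\rho/\nu)^{1/\ell}$ and leaves an error of at most

$$C(\rho/\nu)^{1+1/\ell}=C\rho\,(\rho/\nu^{\ell+1})^{1/\ell}\le\rho/2 .$$

Repeat this step indefinitely. The durations are bounded by a geometric series with sum at most $C$. The concatenated measurable control therefore reaches $x'$ exactly, in time at most $C$.

Finally, $\Delta_\varepsilon$ is convex, so any two of its points are joined by at most $C/\rho_0$ steps of length at most $\rho_0$. Hence $D(\varepsilon)\le C\varepsilon^{-nM(\ell+1)}$, and $nM(\ell+1)=2^{O(n^3)}$. ∎
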